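# Time-Independent Generalization Bounds for SGLD Hold Exactly under Cramér's Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Futami and Fujisawa bounded the generalization error of stochastic gradient Langevin dynamics (SGLD) on smooth, dissipative losses by $\mathcal O(\sqrt{(\eta T\wedge1)/n})$, and left non-Gaussian noise open. We determine which noise distributions admit such a bound. It holds for all small step sizes if and only if the characteristic function of the noise satisfies Cramér's condition. The condition covers Laplace and uniform noise, as well as some noise without a density. For every other noise, including all discrete noise, we construct strongly convex training losses on which the full-batch generalization error in 0-1 loss is $\Omega(1\wedge\sqrt{\eta T/n})$ once $\eta T$ exceeds a constant. This rate is tight and equals the worst-case rate with no injected noise. For discrete noise we also construct a single problem on which the algorithm memorizes its training set at every sample size.

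## 1 Introduction

SGLD [24] adds random noise to each step of stochastic gradient descent. The noise limits what the iterates retain about the training data, and the information-theoretic approach [21, 25] turns this into a generalization guarantee. The guarantee applies even to discontinuous test losses such as the 0-1 loss.

The first bounds of this type were of order $\sqrt{\eta T/n}$, where $\eta$ is the step size, $T$ the number of iterations, and $n$ the sample size [19]. Farghly and Rebeschini [9] obtained *time-independent* bounds for the training loss under smoothness and dissipativity. Futami and Fujisawa [10] then gave the bound $\mathcal O(\sqrt{(\eta T\wedge1)/n})$ for every sub-Gaussian test loss. Further time-independent bounds appear in [7, 13].

These results concern Gaussian noise. Futami and Fujisawa list this as the first limitation of their analysis, mentioning Laplace and uniform noise. Other common choices are spherical noise [11], the random signs of the weak Euler scheme [14], and the discrete Gaussian [4]. All centered noises with the same covariance lead to the same diffusion as $\eta\to0$, so one might expect the choice to be immaterial for small step sizes.

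In this paper, we show that the choice matters at every small step size, and that the dividing line is Cramér's condition from the theory of Edgeworth expansions. Our main result is a lower bound (Theorem 3). Whenever the condition fails, the iterates can accumulate information about the data at a rate proportional to $\eta$ per step. This happens even though every training loss is strongly convex and has the same minimizer. Conversely, the condition implies a time-independent bound whose constant involves no log-Sobolev inequality (Theorem 4).

Our second contribution excludes bounds whose constants depend on the problem. For discrete noise, we construct one data distribution, one training loss, and one test loss for which the supremum over time of the generalization error is close to $1$ for every $n$ (Theorem 5).

## 2 Preliminaries

### 2.1 Problem settings and SGLD with general noise

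A *problem* consists of a distribution $\mu$ on a space $\mathcal Z$, a training loss $f$, and a test loss $l$, with both losses defined on $\mathbb R^d\times\mathcal Z$. Given $S=(Z_1,\dots,Z_n)\sim\mu^n$, we study

$$
W_{t+1}=W_t-\frac{\eta}{k}\sum_{i\in B_t}\nabla f(W_t,Z_i)+\sigma\xi_t,\qquad \sigma:=\sqrt{2\eta/\beta}. \tag{1}
$$

Here $\beta>0$ is the inverse temperature, $B_t$ is a uniformly random $k$-element subset of $[n]=\{1,\dots,n\}$, and $\xi_t$ has law $\nu$. The sample, the initialization, the batches, and the noise variables are mutually independent. We write $\wedge$ and $\vee$ for minimum and maximum.

### 2.2 Expected generalization error and existing bounds

Let $L_\mu(w)=\mathbb E\,l(w,Z)$ and $L_S(w)=\frac1n\sum_i l(w,Z_i)$. The expected generalization error is

$$
\mathrm{gen}_T:=\mathbb E[L_\mu(W_T)-L_S(W_T)].
$$

**Assumption 1 (Sub-Gaussian test loss).** For every $w$, the variable $l(w,Z)$ is sub-Gaussian with variance proxy $\sigma_g^2$.

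A loss with values in $[0,1]$ satisfies this with $\sigma_g=1/2$.

**Theorem 1 (Russo and Zou [21]; Xu and Raginsky [25]).** *Under Assumption 1, $|\mathrm{gen}_T|\le\sqrt{2\sigma_g^2 I(W_T;S)/n}$, where $I$ denotes mutual information.*

The next assumption is standard in non-convex analyses of SGLD [9, 10, 20]. We fix $0<m<M$ and $b\ge0$ throughout.

**Assumption 2 (Smoothness and dissipativity).** For every $z$, the gradient $\nabla f(\cdot,z)$ is $M$-Lipschitz and satisfies $\nabla f(w,z)\cdot w\ge m\|w\|^2-b$ for all $w$.

**Assumption 3 (Initialization and noise).** $W_0\sim\mathcal N(0,s^2\mathbf I_d)$ with $s>0$. The noise satisfies $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le d$.

**Theorem 2 (Futami and Fujisawa [10, Theorem 4]).** *Suppose that Assumptions 1–3 hold, $\nu=\mathcal N(0,\mathbf I_d)$, and $\beta\ge2/m$. For sufficiently small $\eta$, we have $|\mathrm{gen}_T|\le C\sigma_g\sqrt{(\eta T\wedge1)/n}$, where $C$ depends on $M,m,b,d,\beta,s$.*

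The constant involves a log-Sobolev constant whose general bound is exponential in $d$ and $\beta$. Our proofs do not use Theorem 2.

### 2.3 Cramér's condition

Let $\hat\nu(u)=\mathbb E e^{\mathrm i u\cdot\xi}$. The law $\nu$ satisfies *Cramér's condition* if

$$
\limsup_{\|u\|\to\infty}|\hat\nu(u)|<1.
$$

This is equivalent to the positivity of

$$
\gamma:=\inf_{u\ne0}\frac{1-|\hat\nu(u)|^2}{\|u\|^2\wedge1}\in[0,1]
$$

(see Appendix C).

By the Riemann–Lebesgue lemma, the condition holds whenever $\nu$ has a nonzero absolutely continuous part. It fails for every purely atomic law, by Dirichlet's approximation theorem applied to finitely many atoms carrying most of the mass.

Singular laws without atoms occur on both sides. Let $\varepsilon_j$ be independent random signs.

- The Cantor law of $\sum_{j\ge1}\varepsilon_j3^{-j}$ satisfies the condition, since $\prod_j|\cos(u3^{-j})|\le|\cos3|$ for $|u|\ge3$.
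- The law of $\sum_{j\ge2}\varepsilon_j/j!$ violates it along the frequencies $u=2\pi N!$.

## 3 Which noise gives a time-independent bound

We state the results in Section 3.1, outline their proofs in Sections 3.2 and 3.3, and discuss them in Section 3.4.

### 3.1 Main result

Let $\mathcal F_0$ be the class of training losses for which every $f(\cdot,z)$ is $m$-strongly convex, $M$-smooth, and minimized at the origin. These losses satisfy Assumption 2 with $b=0$.

If $\nu$ violates Cramér's condition, let $d_*$ be the number of coordinates of $\xi$ whose marginal law also violates it, or $d_*=1$ if there are none. For purely atomic noise, $d_*=d$.

**Theorem 3 (Lower bound).** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that Assumption 3 holds, $\nu$ violates Cramér's condition, and $0<\eta\le1/(2M)$. Let $n,k,T$ satisfy*

$$
\tau:=T\left(\eta(M-m)\wedge\frac kn\right)\ge C_0 .
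$$

*Then there is a binary classification problem with the 0-1 test loss and an infinitely differentiable training loss $f\in\mathcal F_0$ such that*

$$
\mathrm{gen}_T\ge c_0\left(1\wedge\sqrt{\frac{d_*\tau}{n}}\right).
$$

*Moreover, for some $a\in(m,M)$, the quantity $\sup_{w,z}\|\nabla f(w,z)-aw\|$ can be made arbitrarily small.*

The lower bound does not depend on $\beta$, so increasing the noise level does not help.

For the upper bound, put $\bar s^2:=(3b/d+2/\beta)/m$.

**Theorem 4 (Upper bounds).** *Suppose that Assumptions 2 and 3 hold and $\eta\le m/(2M^2)$. For every noise law and all $n,k,T$,*

$$
I(W_T;S)\le\Big(2M+\frac{m\bar s^2}{2s^2}\Big)\,d\,\eta T. \tag{2}
$$

*If $\nu$ satisfies Cramér's condition and also $\eta\le\gamma/(2dM)$, then*

$$
I(W_T;S)\le\frac d2\log\Big[30\,(s^2\vee\bar s^2)\Big(\frac1{s^2}\vee\frac{\beta M}{\gamma}\Big)\Big]. \tag{3}
$$

Let $\mathcal G_T$ be the supremum of $|\mathrm{gen}_T|$ over all problems in which $f$ satisfies Assumption 2 and $l$ takes values in $[0,1]$.

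**Corollary 1 (Dichotomy).** *Suppose that Assumption 3 holds.*

1. *If $\nu$ satisfies Cramér's condition, then $\mathcal G_T=\mathcal O(\sqrt{d(\eta T\wedge1)/n})$ for all $\eta\le\frac{m}{2M^2}\wedge\frac{\gamma}{2dM}$ and all $n,k,T$.*
2. *Otherwise, $\lim_{T\to\infty}\mathcal G_T=1$ for all $0<\eta\le1/(2M)$ and all $n,k$.*
3. *If $\nu$ is purely atomic, $k=n$, $\eta\le m/(2M^2)$, and $\eta(M-m)T\ge C_0$, then $\mathcal G_T=\Theta(1\wedge\sqrt{d\eta T/n})$.*

*The implicit constants depend only on $M,m,b,\beta,s$ and, in part 1, on $\gamma$.*

Part 3 includes $\xi=0$. In the worst case, discrete noise therefore gives the same rate as plain gradient descent from a Gaussian initialization.

### 3.2 Proof outline of Theorem 3

We describe the case $d=1$. The full proof is in Appendices A and B.

**Reduction to integer noise.** If Cramér's condition fails, there are integers $\omega$ for which $\omega\sigma\xi$ is nearly an integer with high probability. Take a quadratic loss whose gradient step multiplies $w$ by a rational number $\lambda$. In the variable $y=\omega w$, the update is essentially

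$$
y_{t+1}=\lambda y_t+\text{an integer}.
$$

**A coordinate that the noise does not move.** If $a$ and $a/\lambda$ are integers, then $(a/\lambda)y_{t+1}\equiv ay_t\pmod1$. We construct a multiplier $a(y)$, depending only on the current state, such that $a(y_{t+1})=a(y_t)/\lambda$ with high probability. The fractional part of $a(y)y$ is then conserved.

**A clock.** We choose $\lambda$ to contain exactly one factor of $2$. The exponent of $2$ in $a(y_t)$ then drops by one at each step. A fixed loss can read this exponent and apply a different small perturbation at each time.

**Storing the data.** The perturbations alternate between contracting the conserved coordinate toward a lattice and shifting it by a statistic of the sample. The curvature constraint allows a contraction of order $\eta(M-m)$ per step. Successively finer lattices store $\Omega(\tau)$ bits in total. We use these bits for the majority labels of $N\asymp n\wedge\tau$ randomly labelled inputs, which gives a generalization error of order $\sqrt{N/n}$.

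### 3.3 Proof outline of Theorem 4

Dissipativity bounds the second moment, and hence the entropy, of $W_T$. It remains to bound the entropy from below given the sample and the batches.

We track the squared $L^2$ norm of the conditional density. A gradient step increases it by a factor of at most $(1-\eta M)^{-d}$. Under Cramér's condition, the noise damps all high frequencies by enough to offset this factor, while the low frequencies contribute a bounded amount. The resulting recursion is of Lasota–Yorke type [15]. Appendix C gives the details.

### 3.4 Additional discussion

**Stability of the parameters does not suffice.** In Theorem 3, two runs on arbitrary datasets with the same initialization and noise can be kept arbitrarily close at all times. Matching finitely many Gaussian moments does not help either, since Gaussian quadrature achieves this with finitely many atoms.

**The step size in (3) must depend on the noise.** Consider

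$$
\nu_p=(1-p)\,\mathrm{Unif}\{\pm1\}^d+p\,\mathcal N(0,\mathbf I_d).
$$

Since $|\hat\nu_p(u)|\le1-p(1-e^{-\|u\|^2/2})$, this law has $\gamma\ge p/3$. The right side of (3) is thus $\mathcal O(d\log(1/p))$ as $p\to0$.

Suppose that $\eta(M-m)/p$ exceeds a large absolute constant. Apply Theorem 3 to random signs with $T=\lfloor c_0/(2p)\rfloor$ and $k=n=\lfloor d\eta(M-m)T\rfloor$. A run with noise $\nu_p$ can be coupled to agree with this run except with probability $pT$. The population risk in our construction is constant, so $\mathrm{gen}_T\ge c_0/2$ under $\nu_p$. Theorem 1 then gives

$$
I(W_T;S)=\Omega\big(d\eta(M-m)/p\big).
$$

Hence (3) fails when $\eta$ is much larger than $p\log(1/p)$.

**Laplace and uniform noise.** If $\xi$ has finite differential entropy $h(\xi)$, then (3) holds for all $\eta\le m/(2M^2)$ with $\gamma$ replaced by the entropy power $e^{2h(\xi)/d}/(2\pi e)$ (Appendix C). For independent coordinates of unit variance, this equals $e/\pi$ for Laplace noise and $6/(\pi e)$ for uniform noise.

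## 4 A single problem that fails at every sample size

The problem in Theorem 3 depends on $n$, $T$, and the hyperparameters. This leaves room for a weaker guarantee, namely that $\sup_T|\mathrm{gen}_T|\to0$ as $n\to\infty$ for each fixed problem. The next theorem excludes it.

**Theorem 5.** *Suppose that Assumption 3 holds and that some coordinate of $\xi$ violates Cramér's condition. Let $\alpha\in(0,1)$, and let $\mathcal H$ be a countable subset of $(0,\frac1{2M}]\times(0,\infty)$. There is a problem with $f\in\mathcal F_0$ and a $\{0,1\}$-valued test loss such that*

$$
\limsup_{T\to\infty}\mathrm{gen}_T\ge1-\alpha
$$

*for every $(\eta,\beta)\in\mathcal H$ and all $1\le k\le n$.*

*Proof sketch.* The construction of Section 3.2 also works when the quadratic is replaced by a suitable piecewise quadratic loss. Such losses approximate any loss built at an earlier stage, so the construction can be repeated at finer and finer scales. Each stage makes the training set recoverable from the iterate for one choice of $(\eta,\beta,n,k)$, and is small enough to preserve the earlier stages. Appendix D contains the proof. ∎

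For example, one problem serves for all rational $\eta\le1/(2M)$ and all rational $\beta$.

## 5 Related studies and discussion

Table 1 places our results among existing bounds.

| Study | Noise | Losses | Generalization error |
|---|---|---|---|
| Pensia et al. [19] | Gaussian | Bounded gradients | $\mathcal O(\sqrt{\eta T/n})$ |
| Farghly and Rebeschini [9] | Gaussian | Smooth, dissipative, $l=f$ | $\mathcal O((\eta T\wedge1)(\frac1{n\sqrt\eta}+\sqrt\eta))$ |
| Futami and Fujisawa [10] | Gaussian | Smooth, dissipative | $\mathcal O(\sqrt{(\eta T\wedge1)/n})$ |
| Dadi and Cevher [7] | Gaussian | Smooth, dissipative or isoperimetric | $\mathcal O(1/\sqrt n)$ for all $T$ |
| Theorem 4 | Any Cramér law | Smooth, dissipative | $\mathcal O(\sqrt{(\eta T\wedge1)/n})$ |
| Theorem 3 | Any other law | Smooth, strongly convex | $\Omega(1\wedge\sqrt{\eta T/n})$ |

*Table 1: Dependence on $\eta$, $T$, and $n$. The last row is for full batches and $\eta T$ above a constant.*

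**Generalization with non-Gaussian noise.** The closest work is by Wang, Gao, and Calmon [23], who treat general additive noise through divergences between its translates. Their time-decaying factors require a compact domain and sampling without replacement. Lee et al. [16] use Doeblin curves to go beyond bounded domains. A singular law is mutually singular with almost all of its translates, so these divergences do not detect the difference between the two singular examples in Section 2.3.

The argument of Harel et al. [13] applies to general Markov processes, but it needs control of a stationary distribution of Gibbs form. Time-independent bounds based on parameter or Wasserstein stability [12, 26] require a regular test loss and are consistent with Theorem 3. We know of no earlier characterization of the noise for the class of problems in [10].

**Origins of the construction.** Erdős [8] showed that arithmetic resonance can make a linear recursion driven by random signs have a singular limit law. Generic singularity is also known for random interval homeomorphisms [2, 6].

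The strategy of linearizing a map, building a Rokhlin tower, and compressing gradually along it is due to Avila and Bochi [1], who used it for a single deterministic map. Here the tower must work for almost all noise sequences and batches simultaneously. We build it from Følner sets of the multiplicative rationals, in the spirit of Ornstein and Weiss [18], and from Broder's min-wise hashing [3].

Leakage through low-order digits is familiar from Mironov's attack on floating-point noise [17] and from the encoding attacks of Song et al. [22]. In our examples the arithmetic is exact, and gradient steps on a strongly convex loss perform the encoding. Discrete privacy mechanisms [4] are unaffected by our results, because they add noise to a query that already lies on the noise lattice.

## 6 Limitations and future work

Our examples use very fine scales and discontinuous test losses, and their third derivatives are not uniformly bounded. They mark the limit of what Assumptions 1–3 imply and do not predict the behavior of typical training runs. It remains to determine how much additional smoothness restores a time-independent bound for discrete noise.

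Under Cramér's condition, we do not know whether the factor $1/d$ in the step-size restriction can be removed, or whether some finite time-independent bound holds for all $\eta\le m/(2M^2)$. We have also treated only constant step sizes.

## Appendix A. Storing information in a scalar recursion

Write $|x|_{\mathbb T}$ for the distance from $x$ to $\mathbb Z$, and $\mathrm{ord}_p(q)$ for the exponent of the prime $p$ in a nonzero rational $q$. The rationals with any prescribed value of $\mathrm{ord}_2$ are dense in $\mathbb R$. A *step function* is constant on each piece of a locally finite partition of $\mathbb R$ into intervals. We set $\mathrm{sign}(0)=1$.

### A.1 Resonance

Call a real random variable $\zeta$ *$\epsilon_0$-resonant* if $\mathbb E|\omega\zeta|_{\mathbb T}\le\epsilon_0$ for some positive integer $\omega$.

**Lemma 1.** *If $\xi$ is integrable and violates Cramér's condition, then for every $\epsilon_0>0$ there is a unit vector $e$ such that $\sigma e\cdot\xi$ is $\epsilon_0$-resonant. In dimension one, $\sigma\xi$ itself is $\epsilon_0$-resonant for every $\epsilon_0>0$.*

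*Proof.* Choose $u_j$ with $\|u_j\|\to\infty$ and $|\hat\nu(2\pi\sigma u_j)|\to1$. Let $2\pi\alpha_j$ be the argument of $\hat\nu(2\pi\sigma u_j)$. Since $1-\cos(2\pi x)\ge8|x|_{\mathbb T}^2$,

$$
\mathbb E|\sigma u_j\cdot\xi-\alpha_j|_{\mathbb T}\to0.
$$

Fix a positive integer $N$. Dirichlet's simultaneous approximation theorem gives integers $1\le q_j\le N^2$ such that $q_j\alpha_j$ and $q_j\|u_j\|$ are both within $1/N$ of an integer. Let $\omega_j$ be the integer nearest to $q_j\|u_j\|$, which is positive for large $j$. With $e_j=u_j/\|u_j\|$,

$$
\omega_j\sigma e_j\cdot\xi=q_j(\sigma u_j\cdot\xi-\alpha_j)+q_j\alpha_j+(\omega_j-q_j\|u_j\|)\,\sigma e_j\cdot\xi .
$$

Hence $\limsup_j\mathbb E|\omega_j\sigma e_j\cdot\xi|_{\mathbb T}\le(1+\sigma\mathbb E\|\xi\|)/N$, and $N$ is arbitrary. In dimension one $e=\pm1$, and the sign does not affect resonance. ∎

### A.2 Cells that move with the iterate

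We consider scalar recursions

$$
X_{t+1}=\Phi_t(X_t)+\zeta_t,\qquad \Phi_t(w):=\frac1k\sum_{i\in B_t}\Phi(w,Z_i),\qquad X_0\sim\mathcal N(0,s^2), \tag{4}
$$

where the $\zeta_t$ are independent copies of $\zeta$. By *the inputs* we mean the mutually independent variables $S$, $X_0$, $(B_t)$, and $(\zeta_t)$.

Call a measurable $\Phi$ *admissible* if there are a positive integer $D$ and a finite set $\mathcal L\subset\mathbb Q\cap[\frac12,1]$ with the following properties.

- Every $\lambda\in\mathcal L$ has $\mathrm{ord}_2(\lambda)=1$.
- On each interval $[j/D,(j+1)/D]$, $j\in\mathbb Z$, every average $\frac1k\sum_{i=1}^k\Phi(\cdot,z_i)$ has the form $w\mapsto\lambda w+c$ with $\lambda\in\mathcal L$ and $c\in D^{-1}\mathbb Z$.

Theorem 3 needs only $\Phi(w,z)=\lambda w$. The general case is used for Theorem 5.

Let $\omega\ge1/s$ be an integer multiple of $D$. Round $\zeta_t$ to a nearest point $\zeta_t^\circ$ of $\omega^{-1}\mathbb Z$, and define the reference chain

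$$
V_0=X_0,\qquad V_{t+1}=\Phi_t(V_t)+\zeta_t^\circ .
$$

Let $\lambda_t\in\mathcal L$ be the right derivative of $\Phi_t$ at $V_t$.

The density of $\omega X_0$ is unimodal and bounded by $1$, so the sum of its integer translates is at most $2$. Thus every $1$-periodic Borel set $E$ satisfies

$$
\mathbb P(\omega X_0\in E)\le2\,|E\cap[0,1)|. \tag{5}
$$

**Lemma 2.** *Let $\Phi$ be admissible, $T\in\mathbb N$, and $\epsilon\in(0,1)$. There is $\kappa>0$, depending only on $\mathcal L,T,\epsilon$, such that the following holds for every $\omega$ as above. There is a random partition of $\mathbb R$ into half-open intervals, called cells, with labels in $\{0,\dots,T-1\}$, drawn independently of the inputs. Writing $I_t$ for the cell containing $V_t$, we have:*

*(a) The partition has period $1/\omega$ and refines the grid $\omega^{-1}\mathbb Z$. Every cell has length at least $\kappa/\omega$.*

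*(b) The label of $I_0$ is uniform and independent of the inputs.*

*(c) With probability at least $1-\epsilon$, for every $t<T$ the map $\Phi_t+\zeta_t^\circ$ sends $I_t$ affinely onto $I_{t+1}$ with slope $\lambda_t$, and the label increases by one modulo $T$.*

*Proof.* We work in the variable $y=\omega w$ and put $y_t=\omega V_t$. Since $D$ divides $\omega$,

$$
y_{t+1}=\lambda_ty_t+q_t,\qquad q_t\in\mathbb Z. \tag{6}
$$

The update is given by this same affine map on all of $[\lfloor y_t\rfloor,\lfloor y_t\rfloor+1)$. Put $\Lambda_t=\lambda_0\cdots\lambda_{t-1}$, with $\Lambda_0=1$.

*Multipliers.* Let $\mathcal P$ be the set of primes occurring in elements of $\mathcal L$, and let $e_*=\max\{|\mathrm{ord}_p\lambda|:p\in\mathcal P,\lambda\in\mathcal L\}$. For an integer $N$, define

$$
A=\Big\{\prod_{p\in\mathcal P}p^{e_p}:0\le e_p<N\Big\},\qquad
A^\circ=\Big\{\prod_{p\in\mathcal P}p^{e_p}:Te_*\le e_p<N-Te_*\Big\}.
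$$

Then $a/\Lambda_t\in A$ for all $a\in A^\circ$ and $t\le T$. Also $|A\setminus A^\circ|\le2Te_*|\mathcal P||A|/N$. Choose $N$ so that

$$
(T+1)|A\setminus A^\circ|\le\epsilon|A|/2.
$$

Fix an integer $R\ge4|A|^2/\epsilon$ and let $Q=R\cdot\mathrm{lcm}(A)$.

*The partition.* Let $\mathrm{key}(x)=\lfloor Rx\rfloor\bmod R$. Draw a uniform permutation $H$ of $\{0,\dots,R-1\}$ and an independent uniform residue $r_*$ modulo $T$. Let $a(y)$ be the smallest minimizer of $H(\mathrm{key}(ay))$ over $a\in A$.

The function $a(\cdot)$ has period $1$ and is constant on each interval $[j/Q,(j+1)/Q)$. Cut that interval into $a(y)$ equal cells and give them the label $r_*-\mathrm{ord}_2a(y)$ modulo $T$. Property (a) holds with $\kappa=1/(Q\max A)$. Property (b) follows from the choice of $r_*$.

*The multiplier follows the chain.* We claim that, with probability at least $1-\epsilon$,

$$
a(y_t)=a(y_0)/\Lambda_t\quad\text{for all }t\le T. \tag{7}
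$$

For $a\in A^\circ$, Eq. (6) gives $(a/\Lambda_{t+1})y_{t+1}\equiv(a/\Lambda_t)y_t\pmod1$. Therefore

$$
\mathrm{key}\big((a/\Lambda_t)y_t\big)=\mathrm{key}(ay_0)\quad\text{for all }t\le T. \tag{8}
$$

Let $\mathcal K$ be the set of values $\mathrm{key}(ay_t)$ with $a\in A$ and $0\le t\le T$. Let $\mathcal K'\subset\mathcal K$ be the set of values arising from pairs $(a,t)$ with $a\notin A^\circ/\Lambda_t$. Then $|\mathcal K'|\le\epsilon|A|/2$.

If $a\ne a'$ and $\mathrm{key}(ay_0)=\mathrm{key}(a'y_0)$, then $|(a-a')y_0|_{\mathbb T}<1/R$. By (5), this has probability at most $4/R$. So the $|A|$ keys at time zero are distinct except with probability $2|A|^2/R\le\epsilon/2$.

Condition on inputs for which these keys are distinct. Then $|\mathcal K|\ge|A|$, and the minimizer of $H$ on $\mathcal K$ is uniform on $\mathcal K$. It lies outside $\mathcal K'$ with probability at least $1-\epsilon/2$. In that case it equals $\mathrm{key}(ay_0)$ for a unique $a\in A^\circ$. By (8), at time $t$ it is attained by $a/\Lambda_t$ and by no other multiplier. This proves (7).

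*Conclusion.* The cell containing $y$ is the preimage of an interval $[i,i+1)$, $i\in\mathbb Z$, under multiplication by $Qa(y)$. On the event (7), for every $y$,

$$
Qa(y_{t+1})(\lambda_ty+q_t)=Qa(y_t)\,y+Qa(y_{t+1})q_t ,
$$

and the last term is an integer. Thus the update maps the cell of $y_t$ onto the cell of $y_{t+1}$. The label increases by one because $\mathrm{ord}_2\lambda_t=1$. ∎

### A.3 Writing statistics of the sample into the cells

**Lemma 3.** *Let $\epsilon\in(0,\frac1{20}]$ and $\delta,\Delta>0$. Let $\Phi$ be admissible with $\max\mathcal L\le1-2\delta$. Let $\varphi_1,\dots,\varphi_K:\mathcal Z\to\mathbb R$ be bounded and measurable, and let the integers $J,T$ satisfy*

$$
J\ge\frac1{\epsilon^2\delta},\qquad 2KJ\le\epsilon T.
$$

*There is $\epsilon_0>0$, not depending on the law of $\zeta$, such that the following holds whenever $\zeta$ is $\epsilon_0$-resonant. There are a random function $g:\mathbb R\times\mathcal Z\to\mathbb R$ and random step functions $v_1,\dots,v_K:\mathbb R\to\{\pm1\}$, drawn independently of the inputs, with these properties.*

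*(a) Each $g(\cdot,z)$ is infinitely differentiable, with $g(0,z)=0$, $|g|\le\Delta$, and $|\partial_wg|\le2\delta$. It depends on $z$ only through $\varphi_1(z),\dots,\varphi_K(z)$.*

*(b) Let $X_t$ follow (4) with $\Phi+g$ in place of $\Phi$. There are random variables $\lambda_t\in\mathcal L$, and random $J$-element sets of times $\mathcal T_1,\dots,\mathcal T_K$, the latter independent of the inputs, such that the statistics*

$$
\Sigma_j:=\frac1{Jk}\sum_{t\in\mathcal T_j}\frac1{\lambda_t}\sum_{i\in B_t}\varphi_j(Z_i)
$$

*satisfy the following. If $\max_j\mathbb E|\Sigma_j|\le1/\epsilon$, then for every $j$,*

$$
\mathbb P\big(v_j(X_T)\ne\mathrm{sign}\,\Sigma_j\ \text{ and }\ \epsilon\le|\Sigma_j|\le1/\epsilon\big)\le14\epsilon .
$$

*Proof.* The hypotheses imply $\delta\le1/4$.

**Step 1: the perturbation.** Let $\rho\in(0,1)$ be a small number, fixed below, and put $\rho_j=\rho\epsilon^{4j}$. Draw offsets $o_1,\dots,o_K$ uniformly from $[0,1)$, independently of each other and of everything else. Let $\theta_j(x)\in[-\frac12,\frac12)$ represent $x/\rho_j-o_j$ modulo $1$. For $0\le r<T$, define

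$$
\psi_r(x,z)=
\begin{cases}
-\dfrac{\delta\rho_j}{2\pi}\sin(2\pi\theta_j(x)), & (2j-2)J\le r<(2j-1)J,\quad j\in[K],\\[2mm]
\dfrac{\epsilon\rho_j}{4J}\,\varphi_j(z), & (2j-1)J\le r<2jJ,\quad j\in[K],\\[2mm]
0, & r\ge2KJ.
\end{cases}
$$

We call the first two cases the *contracting* and *writing* phases of stage $j$.

Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $1$ on $[\epsilon,1-\epsilon]$ and vanishes near both endpoints. Choose $\rho$ so small that $\Psi:=\sup_{r,x,z}|\psi_r(x,z)|$ satisfies

$$
\Psi\le\Delta,\qquad \Psi\|\chi'\|_\infty\le\delta,\qquad 2T\Psi\le\epsilon .
$$

Take $\kappa$ from Lemma 2, fix a multiple $D'\ge1/s$ of $D$, and set $\epsilon_0=\epsilon^4\rho_K\kappa/(TD')$. If $\omega_0$ witnesses the resonance of $\zeta$, take $\omega=D'\omega_0$. Then

$$
\mathbb E|\zeta_t-\zeta_t^\circ|=\frac{\mathbb E|\omega\zeta|_{\mathbb T}}{\omega}\le\frac{\epsilon^4\rho_K\kappa}{T\omega}. \tag{9}
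$$

Draw the partition of Lemma 2 for this $\omega$. If $w$ lies in a cell $I$ with label $r$, let $x(w)=(w-\inf I)/|I|$ be its relative position, and define

$$
g(w,z)=|I|\,\chi(x(w))\,\psi_r(x(w),z),\qquad v_j(w)=\mathrm{sign}\,\theta_j(x(w)).
$$

Property (a) follows because $|I|\le1$, $|\partial_x\psi_r|\le\delta$, the origin is a cell endpoint, and $g$ vanishes near all cell endpoints.

**Step 2: the motion within the cells.** Let $\lambda_t$ and $I_t$ be those of the reference chain, which uses $\Phi$ alone. Let $r_0$ be the label of $I_0$, and let $t(r)\in\{0,\dots,T-1\}$ be congruent to $r-r_0$ modulo $T$. Set

$$
\mathcal T_j=\{t(r):(2j-1)J\le r<2jJ\}.
$$

These sets are independent of the inputs by Lemma 2(b). On the whole probability space, define

$$
x_0=x(X_0),\qquad x_{r+1}=x_r+\frac1{k\lambda_{t(r)}}\sum_{i\in B_{t(r)}}\psi_r(x_r,Z_i)\quad(0\le r<2KJ). \tag{10}
$$

Let $X_t^\circ$ follow the same recursion as $X_t$, from the same initial point, with the rounded noise $\zeta_t^\circ$. The perturbed update maps are $1$-Lipschitz, so $|X_T-X_T^\circ|\le\sum_{t<T}|\zeta_t-\zeta_t^\circ|$. Consider four events:

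- The event in Lemma 2(c). It fails with probability at most $\epsilon$.
- The event $x_0\in[2\epsilon,1-2\epsilon]$. By (5), it fails with probability at most $8\epsilon$.
- The event $t(0)\le T-2KJ$. It fails with probability at most $\epsilon$.
- The event $|X_T-X_T^\circ|\le\epsilon^3\rho_K\kappa/\omega$. By (9) and Markov's inequality, it fails with probability at most $\epsilon$.

Suppose that all four occur. We show by induction that $X_t^\circ\in I_t$, with relative position within $2t\Psi$ of $x_0$. Such a position $x$ lies in $[\epsilon,1-\epsilon]$, where $\chi=1$. The unperturbed update preserves relative position, and $|I_{t+1}|=\lambda_t|I_t|$. Hence, if $I_t$ has label $r$, the perturbation changes the relative position by

$$
\frac1{k\lambda_t}\sum_{i\in B_t}\psi_r(x,Z_i).
$$

This has absolute value at most $2\Psi$, which completes the induction.

Each label occurs exactly once before time $T$, and the labels $0,\dots,2KJ-1$ occur in this order. Therefore $x(X_T^\circ)=x_{2KJ}$. By the fourth event, $X_T$ lies in the same cell as $X_T^\circ$, and

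$$
|x(X_T)-x_{2KJ}|\le\epsilon^3\rho_K. \tag{11}
$$

Thus (11) holds with probability at least $1-11\epsilon$.

**Step 3: reading bit $j$.** We analyze (10) without conditioning on the events of Step 2. The point $x_{(2j-2)J}$ is independent of $o_j$, so its image $\theta$ under $\theta_j$ is uniform. With probability $1-2\epsilon$, we have $|\theta|\le\frac12-\epsilon$.

Each step of the contracting phase acts by

$$
\theta\mapsto\theta-\frac{\delta}{2\pi\lambda}\sin(2\pi\theta),\qquad\text{with }\delta\le\delta/\lambda\le1 .
$$

This map moves $\theta$ toward zero without crossing it, and reduces $|\theta|$ by at least $\frac\delta2\big(|\theta|\wedge(\frac12-|\theta|)\big)$. Starting from $|\theta|\le\frac12-\epsilon$, it reaches $|\theta|\le\frac14$ within $\lceil4\delta^{-1}\log(1/\epsilon)\rceil$ steps. It reaches $|\theta|\le\epsilon^3$ within $\lceil6\delta^{-1}\log(1/\epsilon)\rceil$ further steps. The total is at most $12\delta^{-1}\log(1/\epsilon)\le J$.

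The writing phase then adds exactly $\epsilon\rho_j\Sigma_j/4$ to $x$.

Each later stage $i>j$ moves $x$ by at most $\rho_i(\frac12+\epsilon|\Sigma_i|/4)$. The expected sum of these bounds is at most $\frac34\sum_{i>j}\rho_i\le\epsilon^4\rho_j$. The sum is therefore at most $\epsilon^3\rho_j$ except with probability $\epsilon$.

Combining these facts with (11), we have, with probability at least $1-14\epsilon$,

$$
\big|\theta_j(x(X_T))-\epsilon\Sigma_j/4\big|_{\mathbb T}\le3\epsilon^3 .
$$

If $\epsilon\le|\Sigma_j|\le1/\epsilon$, then $\epsilon^2/4\le|\epsilon\Sigma_j/4|\le1/4$. Since $3\epsilon^3<\epsilon^2/4$, it follows that $v_j(X_T)=\mathrm{sign}\,\Sigma_j$. ∎

### A.4 Recovering the training set

**Lemma 4.** *Fix $n$ and $k$. Let $\Phi,\delta,\Delta$ be as in Lemma 3, let $U:\mathcal Z\to[K]$ be measurable, and let $\alpha\in(0,1]$. For every sufficiently large $T$ there is $\epsilon_0>0$ such that the following holds whenever $\zeta$ is $\epsilon_0$-resonant.*

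*There are a deterministic $g$, depending on $z$ only through $U(z)$ and satisfying the smoothness and bounds of Lemma 3(a), and a step function $\widehat U$ whose values are subsets of $[K]$ of size at most $n$, such that the recursion with $\Phi+g$ satisfies*

$$
\mathbb P\big(\widehat U(X_T)=\{U(Z_1),\dots,U(Z_n)\}\big)\ge1-\alpha .
$$

*Proof.* Apply Lemma 3 with

$$
\varphi_j(z)=6n\,\mathbf 1\{U(z)=j\}-1,\qquad \epsilon=\frac1{20n}\wedge\frac{\alpha}{28K}.
$$

Then $|\Sigma_j|\le12n\le1/\epsilon$.

For each $i$ and $j$, the number of $t\in\mathcal T_j$ with $i\in B_t$ is binomial with parameters $J$ and $k/n$. Choose $J\ge1/(\epsilon^2\delta)$ so large that, with probability at least $1-\alpha/2$, all these numbers are at least $Jk/(2n)$. Let $T\ge2KJ/\epsilon$.

Recall that $1\le1/\lambda_t\le2$. On the event just described, $\Sigma_j\ge3-2=1$ if $j$ occurs among the $U(Z_i)$, and $\Sigma_j\le-1$ otherwise.

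Let $\widehat U(w)=\{j:v_j(w)=1\}$ if this set has at most $n$ elements, and let $\widehat U(w)=\emptyset$ otherwise. The failure probability is at most $\alpha/2+14K\epsilon\le\alpha$. Since $(g,v_1,\dots,v_K)$ is independent of the inputs, some realization of it achieves the same bound. ∎

## Appendix B. Proof of Theorem 3

**Parameters.** Put $\epsilon=1/1600$ and $\delta=\eta(M-m)/6$. Choose a rational $\lambda$ with $\mathrm{ord}_2\lambda=1$ and

$$
1-\eta M+2\delta<\lambda<1-\eta m-2\delta. \tag{12}
$$

Then $\Phi(w,z)=\lambda w$ is admissible. Set

$$
J=\Big\lceil\epsilon^{-2}\Big(\frac1\delta\vee\frac nk\Big)\Big\rceil,\qquad
K=\Big\lfloor\frac{\epsilon T}{2J}\Big\rfloor,\qquad N=n\wedge d_*K.
$$

We have $J\le12\epsilon^{-2}T/\tau$. With $C_0=24/\epsilon^3$, the hypothesis $\tau\ge C_0$ gives $K\ge1$ and $K\ge\epsilon^3\tau/48$.

**The problem.** Let $\mu$ be uniform on $\mathcal Z=[N]\times\{\pm1\}$, and define

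$$
\varphi_j(u,y)=\sqrt{nN}\,y\,\mathbf 1\{u=j\},\qquad j\in[N].
$$

Split $[N]$ into at most $d_*$ groups of size at most $K$. To group $q$, assign its own coordinate vector $e_q$ along which the noise violates Cramér's condition. If there is no such coordinate, there is only one group, and we take $e_1$ from Lemma 1. In either case $\sigma e_q\cdot\xi$ is $\epsilon_0$-resonant for the $\epsilon_0$ required by Lemma 3.

Apply Lemma 3 to each group. This gives a perturbation $g_q$ and a function $v_j$ for every $j$ in group $q$. We write $v_j(w)$ for $v_j(e_q\cdot w)$. Define

$$
f(w,z)=\frac{1-\lambda}{2\eta}\|w\|^2-\frac1\eta\sum_q\int_0^{e_q\cdot w}g_q(x,z)\,\mathrm dx,\qquad
l(w,(u,y))=\mathbf 1\{v_u(w)\ne y\}. \tag{13}
$$

The vectors $e_q$ are orthonormal. By (12) and Lemma 3(a), the Hessian of $f$ has eigenvalues in $[m,M]$ and $\nabla f(0,z)=0$, so $f\in\mathcal F_0$. With $a=(1-\lambda)/\eta$, we have $\|\nabla f(w,z)-aw\|\le\sqrt d\,\Delta/\eta$, where $\Delta$ is arbitrary. Under (1), each projection $e_q\cdot W_t$ follows (4) with $\Phi+g_q$ and noise $\sigma e_q\cdot\xi_t$.

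**Correlation with the sample.** For now, expectations include the randomness of the construction. Let $\bar\varphi_j=\frac1n\sum_i\varphi_j(Z_i)$. Then

$$
\mathbb E\bar\varphi_j^2=1,\qquad \mathbb E\bar\varphi_j^4\le3+N/n\le4 .
$$

Hölder's inequality gives $\mathbb E|\bar\varphi_j|\ge1/2$.

Put $\Gamma_j=\lambda\Sigma_j$. Given $S$ and $\mathcal T_j$, this is an average of $J$ independent batch means. Each has expectation $\bar\varphi_j$ and variance at most $\frac1{kn}\sum_i\varphi_j(Z_i)^2$. Consequently,

$$
\mathbb E(\Gamma_j-\bar\varphi_j)^2\le\frac n{Jk}\le\epsilon^2,\qquad
\mathbb E\Gamma_j^2\le1+\epsilon^2,\qquad \mathbb E\Sigma_j^2\le5 .
$$

The moment condition of Lemma 3(b) therefore holds, and $\mathbb P(|\Sigma_j|>1/\epsilon)\le5\epsilon^2\le\epsilon$.

Let $E_j$ be the event $v_j(W_T)\ne\mathrm{sign}\,\Sigma_j$. Lemma 3 gives $\mathbb P(E_j\cap\{|\Sigma_j|\ge\epsilon\})\le15\epsilon$. By the Cauchy–Schwarz inequality, $\mathbb E[|\Gamma_j|\mathbf 1_{E_j}]\le\epsilon+4\sqrt\epsilon$. Hence

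$$
\mathbb E[v_j(W_T)\bar\varphi_j]
\ge\mathbb E|\Gamma_j|-2\,\mathbb E[|\Gamma_j|\mathbf 1_{E_j}]-\epsilon
\ge\frac12-4\epsilon-8\sqrt\epsilon\ge\frac14 .
$$

**The generalization error.** Since $l(w,(u,y))=\frac12(1-yv_u(w))$, we have $L_\mu\equiv\frac12$ and

$$
\mathbb E[L_\mu(W_T)-L_S(W_T)]=\frac1{2\sqrt{nN}}\sum_{j=1}^N\mathbb E[v_j(W_T)\bar\varphi_j]\ge\frac18\sqrt{\frac Nn}.
$$

The construction is drawn independently of the sample and of the algorithm's randomness, so some realization of it satisfies this inequality. As $N\ge n\wedge(\epsilon^3d_*\tau/48)$, the theorem follows with $c_0=\frac18\sqrt{\epsilon^3/48}$. ∎

## Appendix C. Proofs of Theorem 4 and Corollary 1

### C.1 Positivity of $\gamma$

If $\gamma>0$, Cramér's condition is immediate. For the converse, we recall a classical argument. Suppose that $|\hat\nu(u)|\le\theta<1$ for $\|u\|\ge R$, where $R\ge1$. Applying $1-\cos2x\le4(1-\cos x)$ to the difference of two independent copies of $\xi$ gives

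$$
1-|\hat\nu(2u)|^2\le4(1-|\hat\nu(u)|^2).
$$

For $0<\|u\|<R$, double $u$ until its norm lies in $[R,2R)$. This yields $1-|\hat\nu(u)|^2\ge(1-\theta^2)\|u\|^2/(4R^2)$, so $\gamma>0$.

### C.2 Proof of Theorem 4

**Second moments.** A batch loss $F$ is $M$-smooth and $(m,b)$-dissipative. It increases along rays outside the ball of radius $\sqrt{b/m}$, so it has a minimizer in that ball. Hence $\|\nabla F(w)\|^2\le2M^2(\|w\|^2+b/m)$. Since $2\eta M^2\le m$,

$$
\|w-\eta\nabla F(w)\|^2\le(1-\eta m)\|w\|^2+3\eta b .
$$

Thus $a_t:=\mathbb E\|W_t\|^2/d$ satisfies $a_{t+1}\le(1-\eta m)a_t+\eta m\bar s^2$, and

$$
a_T\le(s^2\vee\bar s^2)\wedge(s^2+\eta m\bar s^2T). \tag{14}
$$

Let $\mathbf B=(B_0,\dots,B_{T-1})$. Since the Gaussian maximizes differential entropy for a given second moment,

$$
I(W_T;S)\le I(W_T;S,\mathbf B)\le\frac d2\log(2\pi ea_T)-h(W_T\mid S,\mathbf B). \tag{15}
$$

**The gradient step.** Fix $S$ and $\mathbf B$. Let $p_t$ be the density of $W_t$, and let $q_t$ be the density after the gradient step and before the noise is added. The gradient step is a bi-Lipschitz bijection whose Jacobian determinant has absolute value at least $(1-\eta M)^d$ almost everywhere. A change of variables gives

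$$
h(q_t)\ge h(p_t)+d\log(1-\eta M),\qquad \|q_t\|_2^2\le(1-\eta M)^{-d}\|p_t\|_2^2 . \tag{16}
$$

Adding independent noise does not decrease entropy. Since $\eta M\le1/2$, we obtain $h(p_T)\ge\frac d2\log(2\pi es^2)-2d\eta MT$. Together with (14) and (15), this proves (2).

**The noise step under Cramér's condition.** Put $x=d\eta M\le\gamma/2$ and $R^2=d\beta M/\gamma$, so that $\sigma^2R^2=2x/\gamma\le1$. By the definition of $\gamma$, we have $|\hat\nu(\sigma u)|^2\le1-2x$ whenever $\|u\|\ge R$. Since $|\hat q_t|\le1$,

$$
|\hat p_{t+1}(u)|^2\le(1-2x)|\hat q_t(u)|^2+2x\,\mathbf 1\{\|u\|<R\}.
$$

The ball of radius $R$ has volume at most $(2\pi eR^2/d)^{d/2}$. Set $\mathcal V=(e\beta M/(2\pi\gamma))^{d/2}$. Plancherel's theorem, Eq. (16), and the inequality $(1-\eta M)^d\ge1-x$ give

$$
\|p_{t+1}\|_2^2\le\frac{1-2x}{1-x}\|p_t\|_2^2+2x\mathcal V\le(1-x)\|p_t\|_2^2+2x\mathcal V .
$$

By induction,

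$$
\|p_T\|_2^2\le\|p_0\|_2^2\vee2\mathcal V\le\Big(\frac1{4\pi s^2}\vee\frac{2e\beta M}{\pi\gamma}\Big)^{d/2}.
$$

Jensen's inequality gives $h(p_T)\ge-\log\|p_T\|_2^2$. Substituting this and (14) into (15), and using $4e^2<30$, proves (3). ∎

**Noise with finite entropy.** Write $\mathsf N(X)=e^{2h(X)/d}/(2\pi e)$. The entropy power inequality [5] states that $\mathsf N(X+Y)\ge\mathsf N(X)+\mathsf N(Y)$ for independent $X$ and $Y$. With (16), it gives

$$
\mathsf N(p_{t+1})\ge(1-2\eta M)\,\mathsf N(p_t)+2\eta M\cdot\frac{\mathsf N(\xi)}{\beta M}.
$$

Hence $\mathsf N(p_T)\ge s^2\wedge\mathsf N(\xi)/(\beta M)$. Eqs. (14) and (15) now yield the variant of (3) stated in Section 3.4.

### C.3 Proof of Corollary 1

Part 1 follows from Theorem 1 and Eqs. (2) and (3). Part 3 follows from Theorems 1 and 3 and Eq. (2).

For part 2, let $\mu$ be uniform on $\mathcal Z=[K]$, and take $\delta$ and $\lambda$ as in (12). For sufficiently large $T$, apply Lemma 4 with $\Phi(w,z)=\lambda w$ and $U(z)=z$, along a direction $e$ given by Lemma 1. Define $f$ by (13) with this single direction, and let

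$$
l(w,z)=\mathbf 1\{z\notin\widehat U(e\cdot w)\}.
$$

Then $L_\mu(w)\ge1-n/K$ for every $w$, while $\mathbb EL_S(W_T)\le\alpha$. Thus $\liminf_T\mathcal G_T\ge1-n/K-\alpha$. Since $K$ and $\alpha$ are arbitrary and $\mathcal G_T\le1$, the claim follows. ∎

## Appendix D. Proof of Theorem 5

It suffices to construct the losses on a coordinate that violates Cramér's condition, and to add $\frac m2w_i^2$ to $f$ for every other coordinate $i$. We therefore work in dimension one. By Lemma 1, $\sigma\xi$ is $\epsilon_0$-resonant for all $\sigma,\epsilon_0>0$.

List the tuples $(\eta_r,\beta_r,n_r,k_r)$, $r\ge1$, so that each tuple covered by the theorem appears infinitely often. Put $K_r=\lceil2^rn_r/\alpha\rceil$. Let $\mathcal Z=\prod_r[K_r]$ carry the product of uniform distributions, and let $U_r(z)$ be the $r$-th coordinate of $z$. Choose closed intervals $\mathcal J_0\subset\mathcal J_1\subset\dots\subset[m,M]$, each contained in the interior of the next.

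Start from $f_0'(w,z)=aw$ with $a\in\mathcal J_0$, and $\Delta_0=1$. We construct gradients $f_r'$, times $T_r\ge r$, tolerances $\Delta_r>0$, and step functions $\widehat U_r$ whose values are subsets of $[K_r]$ of size at most $n_r$. They will satisfy three conditions.

1. The function $f_r'(\cdot,z)$ vanishes at zero, has difference quotients in $\mathcal J_r$, and depends on only the first $r$ coordinates of $z$.
2. We have $\sup|f_r'-f_{r-1}'|\le\Delta_{r-1}/2$ and $\Delta_r\le\Delta_{r-1}/2$.
3. For every gradient $f'$ with $\sup|f'-f_r'|\le\Delta_r$, the algorithm (1) with the $r$-th tuple satisfies
$$
\mathbb P\big(\widehat U_r(W_{T_r})=\{U_r(Z_1),\dots,U_r(Z_{n_r})\}\big)\ge1-2/r .
$$

Suppose that stage $r-1$ is complete, and abbreviate $\eta=\eta_r$ and $k=k_r$.

**Approximation by an admissible map.** The map $\widetilde\Phi(w,z)=w-\eta f_{r-1}'(w,z)$ has difference quotients in $1-\eta\mathcal J_{r-1}$. Choose rationals $\lambda_-<\lambda_+$ and $\delta>0$ with

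$$
1-\eta\mathcal J_{r-1}\subset[\lambda_-,\lambda_+],\qquad
[\lambda_--2\delta,\lambda_++2\delta]\subset1-\eta\mathcal J_r\subset[\tfrac12,1].
$$

By density, we can also arrange that $\mathrm{ord}_2\lambda_-=1$ and $\mathrm{ord}_2((\lambda_+-\lambda_-)/k)\ge2$. Every element of

$$
\mathcal L=\{\lambda_-+i(\lambda_+-\lambda_-)/k:0\le i\le k\}
$$

then has $\mathrm{ord}_2$ equal to $1$.

For a positive integer $D_0$, define a continuous $\Phi(\cdot,z)$ with $\Phi(0,z)=0$ and with slope $\lambda_-$ or $\lambda_+$ on each interval of the grid $D_0^{-1}\mathbb Z$. Moving to the right of zero, use $\lambda_+$ if $\Phi\le\widetilde\Phi$ at the current grid point, and $\lambda_-$ otherwise. Moving to the left, use the opposite rule. On each interval the error moves toward zero and overshoots by at most $1/D_0$. Hence $\sup|\Phi-\widetilde\Phi|\le1/D_0$.

If $q$ is a common denominator of $\lambda_\pm$, every affine piece of $\Phi(\cdot,z)$ has its intercept in $(D_0q)^{-1}\mathbb Z$. Thus $\Phi$ is admissible with slope set $\mathcal L$ and $D=D_0qk$.

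**Adding one stage.** Apply Lemma 4 to $\Phi$ and $U_r$, with failure probability $1/r$ and a sufficiently large time $T_r\ge r$. This gives $g$ and $\widehat U_r$. Set

$$
f_r'(w,z)=\frac{w-\Phi(w,z)-g(w,z)}{\eta}.
$$

Condition 1 holds by the choice of $\delta$. We also have $\sup|f_r'-f_{r-1}'|\le(1/D_0+\Delta)/\eta$. This is at most $\Delta_{r-1}/2$ if $D_0$ is chosen large and $\Delta$ small.

**Choosing the tolerance.** Couple the runs with gradients $f_r'$ and $f'$ through the same inputs. The updates for $f_r'$ are $1$-Lipschitz. So if $\sup|f'-f_r'|\le\Delta_r$, the two iterates at time $T_r$ differ by at most $\eta T_r\Delta_r$.

Given the other inputs, the iterate for $f_r'$ is a strictly increasing function of $W_0$, so its law has no atoms. The discontinuities of $\widehat U_r$ form a locally finite set. We can therefore choose $\Delta_r\le\Delta_{r-1}/2$ so that this iterate is within $\eta T_r\Delta_r$ of a discontinuity with probability at most $1/r$. Conditions 2 and 3 follow.

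**The limit.** By condition 2, the gradients converge uniformly to a measurable $f'$ with $\sup|f'-f_r'|\le\Delta_r$ for every $r$. By condition 1, the loss $f(w,z)=\int_0^wf'(x,z)\,\mathrm dx$ belongs to $\mathcal F_0$. Define

$$
l(w,z)=\mathbf 1\big\{U_r(z)\notin\widehat U_r(w)\text{ for all }r\ge1\big\}.
$$

For every $w$, a union bound gives

$$
L_\mu(w)\ge1-\sum_r\frac{n_r}{K_r}\ge1-\alpha .
$$

With the $r$-th tuple, condition 3 gives $\mathbb EL_S(W_{T_r})\le2/r$. Hence $\mathrm{gen}_{T_r}\ge1-\alpha-2/r$. Each tuple appears for infinitely many $r$, and $T_r\to\infty$, which proves the theorem. ∎
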